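# Guarded Correntropy-Based Constructive Neural Network: Convergence at a Nearly Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** The correntropy-based constructive neural network (C2N2) adds hidden nodes one at a time and then freezes them. Its main theorem asserts that, for a continuous noise-free target, some sequence of scale factors drives the correntropy to its maximum. In this paper, each output weight is restricted to an interval, and a label-free penalty, called a guard, is added to the objective function. The resulting network converges with explicit scale factors for square-integrable targets, under unimodal noise without moment assumptions, and with inexact node selection. For targets in a multiple of the closed convex hull of the nodes and independent unimodal noise, one fixed schedule gives a correntropy gap and a squared error of $L^{-1+o(1)}$ after $L$ nodes, at every kernel width. The exponent is optimal among dimension-free bounds, even if all weights may be retrained. Two counterexamples show that, without the guard, convergence can fail for every sequence of scale factors.

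**Keywords:** correntropy; constructive network; non-Gaussian noise; greedy expansion; rate of convergence; nonconvex optimization

## 1. Introduction

Impulsive noise can ruin a network trained by the mean square error (MSE). Correntropy with a Gaussian kernel avoids this by almost ignoring large residuals [1]. The same property makes convergence hard to prove, because the objective function also ignores a region where the network itself has gone badly wrong.

Kwok and Yeung [2] proved convergence for MSE-based constructive networks with frozen nodes. Such networks are greedy expansions, whose rates were studied by Temlyakov [3] and by Klusowski and Siegel [4], among others. Zhang and Yu [5] analyzed restricted step sizes for convex losses. Li and Bradic [6] treated nonconvex classification losses under additional conditions on the steps.

Nayyeri et al. [7] introduced C2N2, in which Gaussian correntropy determines both the input and the output parameters of each node. Their Theorem 6 asserts convergence to the global maximum. It gives no rate, does not specify its scale factors, and includes no noise. Its proof also has a gap, described in Section 3.2.

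This paper repairs the method and strengthens that conclusion. The contributions are as follows:

1. With a guard, the correntropy converges to its global maximum for square-integrable targets, general nodes and unimodal noise (Theorem 1).
2. With a periodically shrinking guard, the rate is $L^{-1+o(1)}$, although no parameter is ever revised (Theorem 2). The exponent is optimal (Proposition 1). To our knowledge, no rate was previously known for such correntropy networks.
3. The guard cannot be omitted, even for continuous noise-free targets on a compact set (Theorem 3).

Section 2 fixes the notation, and Section 3 reviews earlier results. Section 4 presents the method and its analysis. Section 5 compares it with the unguarded network, and Section 6 concludes. The longer proofs are in Appendix A.

## 2. Mathematical Notations, Definitions and Preliminaries

### 2.1. Probability Space and Correntropy

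Let $(X,Y)$ be a random input and a real label, and let $\mu$ be the law of $X$. The inner product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We measure labels and output weights in units of the kernel width $\sigma$, which is arbitrary but fixed. We also drop the normalizing factor of the kernel. Thus
$$K(t)=e^{-t^2/2},\qquad \rho=1-K,\qquad V(e)=E\,K(e).$$
Put $\varphi_x(t)=E[K(Y-t)\mid X=x]$.

**Definition 1.** The model satisfies **(U)** with target $f\in L^2(\mu)$ if, for almost every $x$,
$$-s\,\varphi_x'(f(x)+s)>0\qquad(s\ne0).$$
It satisfies **(U$_c$)**, where $c>0$, if the left side is at least $cs^2e^{-s^2}$.

The noise-free model $Y=f(X)$ satisfies (U$_1$). Under (U), the largest correntropy over all measurable predictors is $V_{\max}=V(Y-f(X))$. With $\ell_x(t)=\varphi_x(f(x))-\varphi_x(t)$, the *correntropy gap* of $h$ is
$$R(h)=V_{\max}-V(Y-h(X))=E\,\ell_X(h(X)).$$
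We write $\ell'(h)$ for the function $x\mapsto\ell_x'(h(x))$. Since $|K'|,|K''|\le1$, we have $|\ell_x'|,|\ell_x''|\le1$. In particular, $R(h)\le E\min\{1,(h-f)^2/2\}$.

### 2.2. Network Structure

The set $\mathcal G$ of hidden nodes consists of measurable functions with $|g|\le1$. We assume that $0\in\mathcal G=-\mathcal G$ and that its span is dense in $L^2(\mu)$. The nodes $\tanh(w\cdot x+b)$ satisfy these assumptions for every probability measure on $\mathbb R^d$ [8].

A network is $f_L=\sum_{i\le L}\beta_ig_i$, and its residual is $e_L=Y-f_L(X)$. Let $\mathcal A$ be the closed convex hull of $\mathcal G$ in $L^2(\mu)$, and put
$$\|z\|_*=\sup_{g\in\mathcal G}\langle z,g\rangle=\sup_{v\in\mathcal A}\langle z,v\rangle .$$

## 3. Previous Work

### 3.1. Greedy Expansions

Suppose that $f\in B\mathcal A$. For smooth convex objectives, Theorem 4.1 of [3] gives a gap $O(L^{-r})$ for every $r<1/3$, with prescribed and frozen weights. For the MSE with exact line search, the worst-case exponent of the squared error over all dictionaries is about $0.36$. With shrinkage, the upper bounds reported in [4] have exponents up to about $0.61$.

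The rate $O(1/L)$ is classical if the earlier weights are rescaled at every step [9,10]. For the Frank–Wolfe method, which also rescales, it extends to quasar-convex objectives [11]. Such methods do not keep the earlier nodes frozen.

### 3.2. The Network Introduced in [7]

Given a scale factor $k_L\ne0$, C2N2 chooses $g_L$ to maximize $V(e_{L-1}-k_Lg)$. It then chooses $\beta_L$ to maximize $V(e_{L-1}-\beta g_L)$. Theorem 6 of [7] asserts that, for tanh nodes and a continuous noise-free target, $V(e_L)\to V_{\max}$ for some sequence $(k_L)$.

Step 2 of its proof treats the half-quadratic weight as a constant and then follows the MSE argument. That weight is $-K(e_L(x))$. It depends on $x$, and nothing in the proof prevents it from tending to zero on a set of positive measure. This is what happens in Section 5.

## 4. Proposed Method

### 4.1. Preliminaries for Presenting the Proposed Method

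The conditions in Definition 1 require no moments of the noise.

**Lemma 1.** *Let $\xi$ have a unimodal law. Then $\varphi(t)=EK(t-\xi)$ has a unique maximizer $t_0$, and $-s\varphi'(t_0+s)\ge cs^2e^{-s^2}$ for some $c>0$ and all $s$.*

**Proof.** Translate the mode to zero. By Khintchine's theorem [12], $\xi$ has the law of $UZ$, where $U$ is uniform on $[0,1]$ and independent of $Z$. Integration in $U$ gives
$$\varphi'(t)=-K(t)H(t),\qquad H(t)=E\,\frac{e^{tZ-Z^2/2}-1}{Z},$$
where the quotient is $t$ if $Z=0$. Choose $z$ with $P(|Z|\le z)\ge1/2$. Then $H'(t)=Ee^{tZ-Z^2/2}\ge\frac12e^{-z|t|-z^2/2}$.

The function $\varphi$ is positive and vanishes at infinity, so it has a maximizer $t_0$, and $H(t_0)=0$. Hence $-s\varphi'(t_0+s)\ge s^2e^{-s^2/2-C(1+|s|)}$ for some $C$. Both claims follow. $\square$

Thus (U) holds whenever the conditional laws of $Y$ are unimodal and the maximizer of $\varphi_x$ is square-integrable in $x$. If $Y=f_0(X)+\xi$ with independent unimodal $\xi$, then (U$_c$) holds with $f=f_0+t_0$. For symmetric noise, $t_0=0$. This covers Cauchy noise and the Gaussian mixture used in [7].

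### 4.2. Objective Function for Training the New Node

A *guard* is a nonempty closed convex set $\mathcal C_L\subset L^2(\mu)$ together with a weight $\lambda_L\ge0$. The objective function at step $L$ is
$$W_L(h)=V(Y-h(X))-\lambda_L\operatorname{dist}(h,\mathcal C_L)^2 .$$
The labels enter only through the correntropy. Define the gain of a node, and the best available gain, by
$$\Gamma(\beta,g)=W_L(f_{L-1}+\beta g)-W_L(f_{L-1}),\qquad \Delta=\sup_{|\beta|\le|k_L|,\ g\in\mathcal G}\Gamma(\beta,g).$$
A supremum over tanh nodes need not be attained. We therefore call $g_L$ *$\varepsilon$-accurate* if
$$\Gamma(k_L,g_L)\ge\sup_{g\in\mathcal G}\Gamma(k_L,g)-\varepsilon\Delta .$$
Such a node exists for every $\varepsilon>0$; if $\Delta=0$, the zero node qualifies.

**Algorithm 1 (guarded C2N2).** Fix $\varepsilon\in[0,1)$ and numbers $k_L>0$. Set $f_0=0$. For $L=1,2,\dots$:

1. Choose any $\varepsilon$-accurate node $g_L$.
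2. Choose $\beta_L$ maximizing $\Gamma(\beta,g_L)$ over $|\beta|\le k_L$.
3. Set $f_L=f_{L-1}+\beta_Lg_L$ and freeze the new parameters.

### 4.3. Convergence Analysis

Put $J_L=V_{\max}-W_L$, and let $\Pi$ be the projection onto $\mathcal C_L$. For a given $h$, write
$$z=h-\Pi h,\qquad \delta=\|z\|,\qquad Q=\langle\ell'(h),h-f\rangle\ge0 .$$
Then $J_L(h)=R(h)+\lambda_L\delta^2$ and $\nabla J_L(h)=\ell'(h)+2\lambda_Lz$.

**Lemma 2.** *Assume (U), and let $\gamma_L=\|\nabla J_L(f_{L-1})\|_*$. Then $J_L(f_L)\le J_L(f_{L-1})$ and*
$$J_L(f_L)\le J_L(f_{L-1})-(1-\varepsilon)k_L\gamma_L+(1+2\lambda_L)k_L^2. \tag{1}$$
*If $f\in\mathcal C_L$, then for every $h$,*
$$\langle\nabla J_L(h),h-f\rangle\ge Q+2\lambda_L\delta^2, \tag{2}$$
$$\langle\ell'(h),\Pi h-f\rangle\ge(Q-\delta^2)/2. \tag{3}$$
*If (U$_c$) holds and $|\Pi h-f|\le H$ almost everywhere, then*
$$R(h)\le c^{-1}e^{4H^2}Q+2\delta^2. \tag{4}$$

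**Proof.** Monotonicity holds because $\beta=0$ is allowed. The map $I-\Pi$ is nonexpansive, so $\nabla J_L$ is $(1+2\lambda_L)$-Lipschitz. Both $\sup_g\Gamma(k_L,g)$ and $\Delta$ therefore differ from $k_L\gamma_L$ by at most $(\frac12+\lambda_L)k_L^2$. This gives (1).

Inequality (2) follows from $\langle z,\Pi h-f\rangle\ge0$.

The function $\ell'(h)$ has the sign of $h-f$, and $|\ell'(h)|\le|h-f|$. Hence $\|\ell'(h)\|^2\le Q$ and $\langle\ell'(h),z\rangle\le(Q+\delta^2)/2$. This gives (3).

Where $|h-f|\le2H$, we have $(h-f)^2\le c^{-1}e^{4H^2}\ell'(h)(h-f)$. Elsewhere, $|h-f|\le2|z|$. Integration gives (4). $\square$

**Theorem 1.** *Assume (U). Let $\lambda_L=\lambda>0$, and let $\mathcal C_L=\mathcal C$ be bounded in $L^2(\mu)$ and contain $f$. If $\sum k_L=\infty$ and $\sum k_L^2<\infty$, then every run of Algorithm 1 satisfies*
$$\lim_{L\to\infty}V(e_L)=V_{\max},\qquad f_L\to f\ \text{ in probability}.$$
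*Suppose also that (U$_c$) holds, $f\in B\mathcal A$, $\mathcal C=\{h:|h|\le M\}$ and $k_L=L^{-3/4}$. Then $R(f_L)=O(L^{-\alpha})$ for some $\alpha>0$.*

**Remark 1.** In the setting of [7], take $k_L=1/L$ and any $M\ge\max|f|$. The penalty is then $\lambda E(|h|-M)_+^2$, which vanishes while the output stays in $[-M,M]$. For an unbounded target, use $\lambda(\|h\|-M)_+^2$ with $M\ge\|f\|$.

The exponent $\alpha$ obtained in Theorem 1 is small when the kernel is narrow. A moving guard removes this dependence. Divide the nodes into consecutive phases $j=1,2,\dots$, and in phase $j$ put
$$T=2^{16j},\qquad k=2^{-j^2},\qquad N=T/k,\qquad b=j^{1/3}.$$
The phase has $N$ nodes. Its $i$-th node uses the scale factor $k$, the guard set $r_i\mathcal A$ and the weight $\lambda_i$, where
$$r_i=3b+\frac T6\Big(\frac12-\frac iN\Big)_+,\qquad \lambda_i=T^{2-i/N}. \tag{5}$$
At the start of a phase, the guard set contains the current network. It then shrinks slowly enough for the new nodes to follow it. The schedule does not depend on the target or on the noise.

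**Theorem 2.** *Assume (U$_c$) and $f\in B\mathcal A$ for some $B$. Every run of Algorithm 1 with schedule (5) and $\varepsilon\le1/2$ satisfies*
$$V_{\max}-V(e_L)\le\frac12\|f-f_L\|^2\le\frac{C\,2^{98\sqrt{\log_2L}}}{L}\qquad(L\ge1),$$
*where $C$ depends only on $B$ and $c$. Moreover, $f_L\to f$ almost everywhere.*

This exponent exceeds those quoted for frozen weights in Section 3.1. The lower bound in [4] does not apply, because the guard changes the selection of nodes.

The barrier $1/L$ is familiar for the MSE (see [4]). It also holds for correntropy with tanh nodes.

**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. For every $L$, there are an input law on $\mathbb R^{2L}$ and a noise-free target $f\in\mathcal A$ such that every tanh network $h$ with $L$ nodes has $R(h)\ge c_0/L$.*

## 5. Comparison with the Unguarded Network

In this section, $\lambda_L=0$ and $Y=f(X)$. The output weight may maximize the correntropy either over $\mathbb R$, as in [7], or over $|\beta|\le|k_L|$. The nonzero scale factors are arbitrary and may depend on the target and on the past of the run.

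**Theorem 3.**

*(a) There are a compact set $\Omega\subset\mathbb R$, a probability measure on it, a continuous target, and continuous nodes satisfying the assumptions of Section 2.2, with the following property. For all scale factors, exact maximizers exist at every step, and every run that uses them has $\lim V(e_L)<V_{\max}$.*

*(b) For every $\varepsilon\in(0,1)$, there are a dimension $d$, a compact set $\Omega\subset\mathbb R^d$, a probability measure on it and a continuous target, with the following property. For every rule choosing the scale factors, some run with $\varepsilon$-accurate tanh nodes has $\lim V(e_L)<V_{\max}$.*

Part (a) shows that density of the span, on which the proof in [7] relies, is insufficient. Part (b) shows that no fixed relative accuracy guarantees convergence for tanh nodes. Theorem 1 applies to both examples, so the guard restores convergence in both. We do not decide the unguarded tanh statement for runs in which every supremum is attained exactly.

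## 6. Conclusions

An unguarded correntropy network can push its residual to infinity on a set of positive measure while its objective function keeps increasing. A label-free guard prevents this and gives global convergence under unimodal noise. With a shrinking guard, frozen nodes attain the best dimension-free exponent.

These results concern the population objective and count nodes, not computation. In Theorem 2 the constants are large, and evaluating the guard requires a convex projection. The guards in Remark 1 have closed forms.

## Appendix A

### Appendix A.1. Proof of Theorem 1

The subsequence argument below is the standard one for convex greedy expansions ([3], Lemma 2.1). Condition (U) and the guard take the place of convexity.

Write $J=J_L$ and $S_L=\sum_{i\le L}k_i$. By (1), $\sum k_L\gamma_L<\infty$. Since $\sum k_L/S_L=\infty$, there is a subsequence along which $S_L\gamma_L\to0$. We work along it, with $h=f_{L-1}$.

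Since $h\in S_L\mathcal A$, we have $\langle\nabla J(h),h\rangle\to0$. The gradients are bounded in $L^2(\mu)$, because $J(h)\le J(0)$. As $\gamma_L\to0$, density of the span gives $\langle\nabla J(h),f\rangle\to0$. By (2), $Q\to0$ and $\delta\to0$. In particular, $\|h-f\|$ is bounded.

For $0<s<T$, let $w(x)>0$ be the minimum of $t\ell_x'(f(x)+t)$ over $s\le|t|\le T$. For every $\tau>0$,
$$\mu(|h-f|\ge s)\le\|h-f\|^2/T^2+\mu(w\le\tau)+Q/\tau .$$
Pass to the limit along the subsequence, then let $\tau\to0$, and then let $T\to\infty$. This shows that $h\to f$ in probability, so $J(h)\to0$.

By monotonicity, $J(f_L)\to0$ along the whole sequence, and hence $R(f_L)\to0$. Since $\inf_{|t|\ge s}\ell_x(f(x)+t)>0$, it follows in the same way that $f_L\to f$ in probability.

Under the additional assumptions, (2) and (4) give
$$J(f_{L-1})\le C(Q+2\lambda\delta^2)\le C\gamma_L(S_L+B)\le C'\gamma_LL^{1/4}.$$
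By (1), for some $\alpha\in(0,1/4]$,
$$J(f_L)\le(1-2\alpha/L)J(f_{L-1})+(1+2\lambda)L^{-3/2}.$$
For large $L$, we have $(1-2\alpha/L)(L-1)^{-\alpha}\le(1-\alpha/(2L))L^{-\alpha}$. Induction now gives $J(f_L)=O(L^{-\alpha})$. $\square$

### Appendix A.2. Proof of Theorem 2

Put $\nu=(\ln T)/T$. There is $j_0=j_0(B,c)\ge2$ such that
$$b\ge B,\qquad 4b\nu e^{64b^2}\le c\qquad(j\ge j_0). \tag{6}$$
Fix such a phase. Let $h_i$ be the network after its $i$-th node, and set
$$a_i=R(h_i)+\lambda_i\operatorname{dist}(h_i,r_i\mathcal A)^2\qquad(0\le i\le N).$$
The absolute output weights of all earlier phases sum to at most $T/12\le r_0$. Hence $a_0=R(h_0)$.

**Step 1: One node.** Write $h=h_{i-1}$, $r=r_i$ and $\lambda=\lambda_i$. Let $\Pi,z,\delta,Q,J,\gamma$ refer to this step.

We have $\langle z,\Pi h\rangle=r\|z\|_*$ and $r_{i-1}-r\le k/6$. For every $v\in r_{i-1}\mathcal A$, therefore,
$$\|h-v\|^2\ge\delta^2+2\langle z,\Pi h-v\rangle\ge\delta^2-\tfrac k3\|z\|_* .$$
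Also $\lambda_{i-1}/\lambda=e^{\nu k}\in[1+\nu k,\,3/2]$. Writing $\lambda\delta^2=\lambda_{i-1}\delta^2-(\lambda_{i-1}-\lambda)\delta^2$, we obtain
$$J(h)\le a_{i-1}+\tfrac12k\lambda\|z\|_*-\nu k\lambda\delta^2. \tag{7}$$

Next, $\Pi h-f\in(r+b)\mathcal A$. By (3),
$$(r+b)\gamma\ge\langle\nabla J(h),\Pi h-f\rangle\ge\tfrac12(Q-\delta^2)+2\lambda(r-b)\|z\|_* .$$
Since $r\ge3b$, this gives
$$\gamma\ge\lambda\|z\|_*+\frac{Q-\delta^2}{2(r+b)}. \tag{8}$$
Insert (7) and (8) into (1), using $(1-\varepsilon)\gamma\ge\gamma/2$. The terms containing $\|z\|_*$ cancel. Since $\nu\lambda\ge\ln T\ge1$ and $r+b\ge4$, we get
$$a_i\le a_{i-1}-k\Big(\frac{\nu\lambda\delta^2}{2}+\frac{Q}{4(r+b)}\Big)+3T^2k^2. \tag{9}$$
In particular, $a_i\le a_0+3T^3k$ throughout the phase.

**Step 2: One phase.** For $i>N/2$, we have $r_{i-1}=r_i=3b$ and $|\Pi h-f|\le4b$. By (4),
$$a_{i-1}\le c^{-1}e^{64b^2}Q+2\lambda\delta^2 .$$
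By (6), the bracket in (9) is then at least $\nu a_{i-1}/4$. The last $N/2$ nodes thus contract by a factor of at most $e^{-\nu T/8}=4^{-j}$.

Let $R_j$ be the gap at the end of phase $j$. We have shown that $R_j\le4^{-j}R_{j-1}+3\cdot2^{48j-j^2}$, that is,
$$2^{j^2}R_j\le\tfrac12\,2^{(j-1)^2}R_{j-1}+3\cdot2^{48j}.$$
Since $R_{j_0-1}\le1$, it follows that $R_j\le C2^{48j-j^2}$ for $j\ge j_0-1$. By Step 1, $R(f_L)\le C2^{50j-j^2}$ for every $L$ in phase $j\ge j_0$.

**Step 3: Counting nodes.** Condition (U$_c$) gives $\ell_x(f(x)+t)\ge\frac c6\min\{1,t^2\}$. In phase $j$, we have $|f_L-f|\le2T$. Hence
$$\|f_L-f\|^2\le24c^{-1}T^2R(f_L)\le C2^{82j-j^2}.$$
The stated bound follows from $2^{(j-1)^2}\le L\le2\cdot2^{16j+j^2}$. The phases before $j_0$ are absorbed into $C$.

Finally, $\sum_n\|f_{n^2}-f\|^2<\infty$, so $f_{n^2}\to f$ almost everywhere. Since $k_L=L^{-1+o(1)}$, the absolute output weights between $n^2$ and $(n+1)^2$ sum to $o(1)$. Hence the whole sequence converges almost everywhere. $\square$

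### Appendix A.3. Proof of Proposition 1

Let $d=2L$, let $X$ be standard Gaussian, and put $f(x)=d^{-1}\sum_i\tanh x_i$. The network $h$ depends only on $PX$, where $P$ is an orthogonal projection of rank at most $L$. Let $X'$ be a conditionally independent copy of $X$ given $PX$.

For a standard normal $Z$, we have $\rho(s-t)=\frac12E|e^{isZ}-e^{itZ}|^2$. Thus $\rho(s-t)\le2\rho(s)+2\rho(t)$. Also $\rho(t)\ge t^2/5$ for $|t|\le2$. Therefore
$$4R(h)\ge E\rho(f(X)-f(X'))\ge\tfrac25\|f-E(f\mid PX)\|^2 .$$

Let $H(t)=(t^3-3t)/\sqrt6$. The component of $f$ of Hermite degree three is $F=(a/d)\sum_iH(x_i)$, where
$$a=E[H(Z)\tanh Z]=6^{-1/2}E[(Z^2-1)(\operatorname{sech}^2Z-\operatorname{sech}^21)]<0 .$$
We have $\|F\|^2=a^2/d$. Since $E(X_iX_j')=P_{ij}$,
$$\|E(F\mid PX)\|^2=E[F(X)F(X')]=\frac{a^2}{d^2}\sum_{i,j}P_{ij}^3\le\frac{a^2}{d^2}\sum_{i,j}P_{ij}^2\le\frac{a^2L}{d^2}.$$
Conditioning on $PX$ preserves each Hermite degree. Hence $\|f-E(f\mid PX)\|^2\ge a^2/(4L)$, and $R(h)\ge a^2/(40L)$. $\square$

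### Appendix A.4. Proof of Theorem 3(a)

In both parts of the theorem, symmetry allows us to assume $k=k_L>0$.

Let $\Omega$ consist of $0$, $p=2$, $o=3$ and $z_j=1/j$ for $j\ge1$. With $\omega=10^{-3}$, give $p$, $o$ and $z_j$ the masses $1-2\omega$, $\omega$ and $\omega2^{-j}$. Put $f(0)=f(p)=0$, $f(o)=-10$ and $f(z_j)=2^{-j}$. The nodes are zero and
$$g_{j,s,s'}=s(2^{-j}\mathbf 1_{z_j}+\mathbf 1_o)+s'\mathbf 1_p,\qquad s,s'\in\{-1,1\}.$$
Their closed span contains $\mathbf 1_p$, $\mathbf 1_o$ and every $\mathbf 1_{z_j}$, so it is $L^2(\mu)$. Every network satisfies $h(z_j)=2^{-j}b_j$ and $h(o)=\sum_jb_j$ for a finitely supported sequence $(b_j)$. We show by induction that all $b_j\ge0$. This gives $R(f_L)\ge\omega\rho(10)$.

Any $h$ with $R(h)\le R(0)\le2\omega$ has $|h(p)|\le1/10$. For a nonzero node, $\Gamma(\beta,g)\ge0$ therefore forces $|\beta|\le1/5$. On this interval, the mass at $p$ makes $\Gamma(\cdot,g)$ strictly concave. Thus zero is the only maximizing node if $k>1/5$. If $k\le1/5$, any nonzero maximizing node receives a weight in $(0,1/5]$.

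Assume $k\le1/5$, and let $n$ be the first index with $b_n\le1/2$. Then $h(o)\ge(n-1)/2$. The contribution of $o$ to any $\Gamma(k,g)$ has absolute value at most
$$\omega k\rho'(9+n/2)<\omega k8^{-n}/10 .$$
The contribution of $z_n$ to $\Gamma(k,g_{n,1,s'})$ is at least $\omega k8^{-n}/4$.

Hence $g_{n,1,s'}$ is strictly better than $g_{j,s,s'}$ for all large $j$, so a maximizer exists. It is also strictly better than $g_{j,-1,s'}$ whenever $b_j\le1$. A coefficient can therefore decrease only when it exceeds $1$, and then by at most $1/5$. $\square$

### Appendix A.5. Proof of Theorem 3(b)

Fitting an oscillating target on a sequence of light points requires unbounded total weight. We use the tolerance to make those steps also move one outlier away from its target.

**Step 1: Construction.** The parameters are chosen in the order $m,\theta,v,(t_j),M$. The integer $m$ is large in terms of $\varepsilon$, and $\theta$ is small in terms of $\varepsilon$ and $m$. The letter $C$ denotes absolute constants.

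Let $u,u',q,p_1,\dots,p_m$ be the vertices of a simplex in $\mathbb R^{m+2}$. The set $\Omega$ consists of these vertices and the points
$$o=(1-v)q+\frac vm\sum_ip_i,\qquad z_j=u+t_j(u'-u),\qquad 1>v=t_1>t_2>\dots\to0 .$$
Give $q$ and each $p_i$ the mass $\eta=1/(4m+4)$. Give $u'$, $o$ and $z_j$ the masses $1/4$, $\theta$ and $\theta^j$. The remaining mass, at least $1/4$, goes to $u$.

Put $a_j=j^{-1/3}/100$ and $A_n=\sum_{j\le n}a_j$. Let $f$ vanish at the vertices, and set $f(z_j)=(-1)^ja_j$ and $f(o)=-M$. Then $f$ is continuous on $\Omega$. Since $A_n\ge n^{2/3}/100$, we can choose $M$ so large that, for all $n\ge1$,
$$K(t)+|\rho'(t)|\le\theta^{2n+3}a_{n+1}^2\qquad\text{if }t\ge M+A_n/8-2. \tag{10}$$

The pre-activations of a node at the vertices can be chosen independently. Its maximum modulus $\|g\|_\infty$ on $\Omega$ is attained at a vertex. Any $h$ with $R(h)\le R(0)\le2\theta$ has $|h|\le1/100$ at the vertices. Throughout a run, therefore,
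$$\Gamma(\beta,g)\ge0\quad\Longrightarrow\quad\|\beta g\|_\infty\le1/50. \tag{11}$$

For the current network $h$, put $e=f-h$ and $D=R(h)-\theta$. Let $d_n=20\theta^na_n^2$. We say that $h$ is in *stage $n$* if $d_{n+1}<D\le d_n$ and
$$h(q)=0,\qquad |h(z_j)-h(u)|\le a_j/4\ \ (j>n),\qquad h(o)\ge A_n/8-1. \tag{12}$$
The zero network is in stage 1. Given any $k>0$, we will find an $\varepsilon$-accurate node leading from stage $n$ to stage $n$ or $n+1$. Then $R(f_L)>\theta$ for all $L$, as required.

**Step 2: Estimates in stage $n$.** The loss on $\Omega\setminus\{o\}$ equals $D+\theta K(e(o))\le2d_n$. Thus $\rho(e(z_j))\le40\theta^{n-j}a_n^2$ for $j\le n$. Together with (12), this gives
$$|e|\le1/10\ \text{ on }\Omega\setminus\{o\},\qquad |e(z_j)|\le a_j/2\ \ (j<n). \tag{13}$$
All residuals considered below, except at $o$, lie in $[-1/2,1/2]$, where $1/2\le\rho''\le1$.

Put $\gamma=\|\rho'(e)\|_*\le1$. As $\Omega$ is countable, each $x\in\Omega$ lies on a hyperplane containing no other point of $\Omega$. Two pointwise limits of nodes therefore differ by exactly $2\cdot\mathbf 1_x$. Hence $\mu(\{x\})|e(x)|\le2\gamma$ for $x\ne o$, and in particular $|h(u)|\le8\gamma$.

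Apply this bound at the vertices and at $z_1,\dots,z_n$, and apply (12) at the other $z_j$. We get
$$D\le6\gamma^2\theta^{-n}+2\theta^{n+1}(64\gamma^2+4a_{n+1}^2)\le7\gamma^2\theta^{-n}+\tfrac25D .$$
Consequently,
$$\gamma^2\ge\theta^nD/12\ge\theta^{2n+1}a_{n+1}^2,\qquad \sum_{j>n}\theta^j|e(z_j)|\le C\sqrt\theta\,\gamma. \tag{14}$$
Taylor's formula at $\beta=\min\{k,\gamma\}$ gives
$$\Delta\ge\tfrac12\min\{k\gamma,\gamma^2\}. \tag{15}$$
If $|\beta|\le k$ and $\|\beta g\|_\infty\le1$, then (10), (14) and (15) show that $o$ contributes at most $\theta\Delta$, in absolute value, to $\Gamma(\beta,g)$.

**Step 3: Choice of the node.** Take $g$ whose gain at $k$ is within $\varepsilon\Delta/4$ of the supremum. If $\Gamma(k,g)\le\varepsilon\Delta/2$, the zero node is $\varepsilon$-accurate, and we choose it. Otherwise we modify $g$ as follows.

(i) Set $g(q)=0$, which loses nothing at $q$, and multiply the values $g(p_i)$ by $1-1/m$. The joint contribution of the $p_i$ to the gain is concave in these values and vanishes at zero. It is at most $2\Delta$, as one sees by setting the values at the other vertices to zero. The loss at the $p_i$ is thus at most $2\Delta/m$.

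Call the step *steep* if $\max\{|g(u)|,|g(u')|\}\ge1/2$. In that case $k\le1/25$ by (11). The gain of the original node has second derivative at most $-1/64$ on $[0,k]$, so its value at $k/2$ is at least $k^2/512$. With (15), this gives $k^2+k\gamma\le C\Delta$.

In steep steps we make two more changes. Note that changing a value $g(x)$ by $\tau$ loses at most $\mu(\{x\})k|\tau|(|e(x)|+k)$ at $x$.

(ii) The vectors of node values on $\{u,u',z_1,\dots,z_n\}$ form a bounded set. Fix a finite family of nodes approximating all these vectors within $\theta^{n+1}a_{n+1}$ in each coordinate. The family depends only on $\theta,t_1,\dots,t_n$. Replace the pre-activations at $u$ and $u'$ by those of an approximating member. By (14), the loss on the segment $[u,u']$ is at most $C\sqrt\theta\,(k\gamma+k^2)$.

(iii) Testing with nodes that vanish at $u,u',q$ gives $\sum_i\eta|\rho'(e(p_i))|\le2\gamma$. Hence $\eta|e(p_i)|\le4\gamma/m$ for some $i$. Increase the pre-activation at this $p_i$ until $g(o)\ge1/2$. The loss at $p_i$ is at most $C(k\gamma+k^2)/m$.

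Including $o$, the total loss is at most $C(1/m+\sqrt\theta)\Delta\le\varepsilon\Delta/4$. The final node is therefore $\varepsilon$-accurate, and $\Gamma(k,g)\ge\varepsilon\Delta/4$.

In a step that is not steep, the bound $\operatorname{artanh}y\le y/(1-y)$ gives
$$|g(o)|\le vm\|g\|_\infty,\qquad \sum_j|g(z_{j+1})-g(z_j)|\le4v\|g\|_\infty. \tag{16}$$
In both kinds of step,
$$|g(z_j)-g(u)|\le\Lambda_nt_j\|g\|_\infty, \tag{17}$$
where $\Lambda_n$ is nondecreasing in $n$ and depends only on $\theta,t_1,\dots,t_n$.

**Step 4: Size of the step.** Write $\Gamma(\beta)=\Gamma(\beta,g)$. On the interval in (11), $\Gamma''\le-\eta\|g\|_\infty^2/4$. Under either output rule, the chosen weight therefore satisfies $\beta>0$ and $\Gamma'(\beta)\ge0$. With $s=\|\beta g\|_\infty$, it follows that $\Gamma(\beta)\ge\eta s^2/8$. We claim that
$$\Gamma(\beta)\ge\eta\varepsilon\gamma s/64. \tag{18}$$
This is immediate if $s\ge\varepsilon\gamma/8$. Otherwise, use $\Gamma(k)\ge\frac\varepsilon8\min\{k\gamma,\gamma^2\}$:

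- If $k\ge\gamma$, then $\Gamma(\beta)\ge\varepsilon\gamma^2/8\ge\gamma s$.
- If $k<\gamma$, concavity gives $\Gamma'(0)\ge\varepsilon\gamma/8$. Hence $\Gamma(\beta)\ge\beta\varepsilon\gamma/8-s^2/2\ge\varepsilon\gamma s/16$.

Let $D'=D-\Gamma(\beta)$. By (10), $D'\ge-D$. Inequalities (14) and (18) now give
$$s\le\frac{C}{\eta\varepsilon}\,\theta^{-n/2}\Big(\sqrt D-\sqrt{\max\{D',0\}}\Big).$$
By telescoping, the sizes $s$ of the steps begun in stage $n$ sum to at most $C_1a_n$, where $C_1$ depends only on $\varepsilon$ and $m$. The sizes of all steps so far, including this one, sum to at most $C_1A_n$.

**Step 5: Closing the induction.** Choose $v\in(0,1)$ with $v(m+1)C_1\le1/8$. Then choose $t_j<t_{j-1}/2$ recursively so that $\Lambda_{j-1}t_jC_1A_j\le a_j/4$. These choices do not depend on the run.

Let $h$ now denote the new network. It has $h(q)=0$. By (17), it has $|h(z_j)-h(u)|\le a_j/4$ for all $j>n$. Thus $|e(u)|\ge a_{n+1}/4$ or $|e(z_{n+1})|\ge a_{n+1}/2$. With (10), this gives
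$$D'\ge\theta^{n+1}a_{n+1}^2/100>d_{n+2}.$$

Let $I$ be the sum of the output weights of all steep steps so far. Each node is monotone along $(z_j)$, so its variation there is at most $2$. The second bound in (13) still holds for the new network, because $D'\le D$. Using this bound and (16), we get
$$A_n-1\le\sum_j|h(z_{j+1})-h(z_j)|\le2I+4vC_1A_n .$$
By (iii) and (16),
$$h(o)\ge I/2-vmC_1A_n\ge A_n/8-1/4\ge A_{n+1}/8-1 .$$
The new network is therefore in stage $n$ or $n+1$. $\square$
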